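# Worst-case study of the capacity constraints for the directed graphical vehicle routing problem

Claude

*Autonomous unpublished manuscript*

In the graphical vehicle routing problem, $k$ vehicles of capacity $C$ serve clients from a depot and may pass through a client without serving it. An integral vector can satisfy the degree conditions and all capacity constraints of this problem and still fail to split into $k$ feasible routes. We ask how much extra capacity makes up for this in a directed network. We show that capacity $(2H_{k+1}-2)C$ always suffices, where $H_j$ is the $j$th harmonic number. No arc traversal is added and no demand is split. For every $k$, the factor $2H_{k+1}-2$ exceeds the best possible one by less than $0.39$, and for $k=2$ its value $5/3$ is exact. For integral demands and a fixed integer $C\ge2$, the capacity needed in the worst case is $2\log_{C/(C-1)}k$, up to an additive term bounded by a function of $C$. The upper bounds also hold in undirected networks, where we do not determine the leading constant.

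*Key words:* Vehicle routing, capacity constraint, Eulerian digraph, splitting off.

## 1. Introduction

Cutting plane methods for routing problems usually work with one variable per link, which counts the traversals of that link by the whole fleet. For a single vehicle little is lost: in the graphical traveling salesman problem [6], the tours are exactly the nonnegative integral vectors that satisfy the parity and connectivity conditions. Cornuéjols and Harche [7] studied the version with several capacitated vehicles, the *graphical vehicle routing problem*. They gave conditions under which its capacity constraints define facets. They also recorded an example of Fleischmann [9], with two vehicles, in which an integral vector satisfies the degree conditions and all capacity constraints but is not a feasible solution.

The same difficulty is familiar in the aggregated relaxations for split deliveries (Belenguer, Martinez and Mota [3], Archetti, Bianchessi and Speranza [1]) and for arc routing (Belenguer and Benavent [2], Bode and Irnich [4]). We know of no published bound, beyond the trivial factor $k$, on the overload that such a vector can force on a vehicle. In this paper we determine that overload, to within less than $0.39$ of a vehicle capacity, when the direction of every traversal is prescribed, as it is on one-way streets. An upper bound in this setting also applies to the undirected problem of [7].

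We use the following notation. Let $G=(V,A)$ be a digraph without loops, with a *depot* $v_0$ and a set $N=V\setminus\{v_0\}$ of $n$ *clients*. The sets of arcs entering and leaving $S\subseteq V$ are $\delta^-(S)$ and $\delta^+(S)$. For a vector $c$ we write $c(U)=\sum_{j\in U}c_j$. Walks, trails and paths are directed unless stated otherwise, and a *trail* repeats no arc. We put $H_j=1+\frac12+\dots+\frac1j$ and $t^+=\max\{t,0\}$.

Each client $v$ has a demand $d_v>0$. We assume that $N$ can be partitioned into $k$ nonempty sets, each of demand at most $C$. In particular, $n\ge k$, $d_v\le C$ and $d(N)\le kC$. Following [7], $R(S)$ is the least number of parts that meet $S$, taken over all such partitions.

A vector $x\in\mathbb Z^A$ is a *$k$-tour for capacity $L$* if there are $k$ closed walks through $v_0$, called *routes*, and a partition of $N$ into nonempty sets $S_1,\dots,S_k$ such that

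(i) the routes together traverse each arc $e$ exactly $x_e$ times;

(ii) the $i$th route visits every client of $S_i$, and its *load* $d(S_i)$ is at most $L$.

Every $k$-tour for capacity $C$ satisfies

$$x_e\ge0\ \text{and integral}\quad\text{for }e\in A,\tag{1}$$

$$x(\delta^-(v))=x(\delta^+(v))\quad\text{for }v\in V,\tag{2}$$

$$x(\delta^-(S))\ge R(S)\quad\text{for }S\subseteq N.\tag{3}$$

We call a solution of (1)–(3) *admissible*. Our upper bounds use only the following consequence of the capacity constraints (3):

$$x(\delta^-(S))\ge\max\{d(S)/C,\ k-n+|S|\}\quad\text{for }S\subseteq N.\tag{4}$$

Let $\alpha_k$ be the least number such that, in every instance with $k$ vehicles, every admissible vector is a $k$-tour for capacity $\alpha_kC$. Our main result is

$$H_{\lfloor (k+1)/2\rfloor}+H_{\lceil (k+1)/2\rceil}-1\ \le\ \alpha_k\ \le\ 2H_{k+1}-2.\tag{5}$$

The two sides differ by less than $2\ln2-1<0.39$, so $\alpha_k=2\ln k+O(1)$. We also show that $\alpha_2=5/3$, and we find the exact leading term for each fixed integral capacity.

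The closest quantitative result is due to Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [5]. They turn a flow of node congestion $1$ into a confluent flow to $k$ sinks with congestion at most $1+\ln k$, and they give a lower bound of $H_k$. A confluent flow consists of trees, whereas we need closed walks that use each arc a prescribed number of times. We borrow from [5] the harmonic pattern of the lower bound and the idea of shifting flow from a heavier part of the solution to a lighter one. Rerouting along alternating cycles is used both there and by Dinitz, Garg and Goemans [8]. Splitting off is a classical operation on Eulerian graphs [10]. The main new step is Lemma 3.1, which shows that a splitting that respects both the directions and the flow can always be reached without shifting flow the wrong way.

Section 2 contains the basic reductions. Section 3 proves a decomposition theorem for Eulerian digraphs, from which the upper bounds are derived in Section 4. Section 5 gives the lower bounds, and Section 6 returns to undirected graphs.

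## 2. Basic properties

By a *network* we mean a digraph $D$ with a depot $v_0$ and arc weights $w_e\ge0$, in which every node has equal indegree and outdegree. Parallel arcs are allowed, and so are loops at nodes other than $v_0$. An arc incident with $v_0$ is an *arm*. It is a *departure* if it leaves $v_0$ and a *return* if it enters $v_0$. All other arcs, and all nodes other than $v_0$, are *inner*. Every arc, including a loop, has two distinct *ends*, its tail and its head.

A *loading* gives a value in $[0,C]$ to each end located at an inner node, so that

(L1) on each inner arc $e$, the value of the tail minus the value of the head is $w_e$;

(L2) at each inner node, the values of the heads and the values of the tails have the same sum.

One may think of the values as the quantities on board when vehicles are allowed to hand goods to each other at the nodes.

For $x$ satisfying (1) and (2), let $G_x$ be the digraph with $x_e$ copies of each arc $e$. Let $D_x$ be the network obtained by giving these copies weight $0$ and adding, at each client $v$, a loop of weight $d_v$.

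**Lemma 2.1.** *If $x$ is admissible, then $D_x$ has a loading.*

**Proof.** By (4) and the max-flow min-cut theorem, there is a flow from $v_0$ in $G_x$ that delivers $d_v$ to each client $v$ and sends at most $C$ on each arc. Give the ends of each arc of $G_x$ its flow value. Give the loop at $v$ the value $d_v$ at its tail and $0$ at its head. $\square$

**Lemma 2.2.** *Let $D$ be a network with a loading. There is a network $D'$ with a loading, all of whose inner nodes have indegree at most $2$, from which $D$ is obtained by contracting inner arcs of weight $0$.*

**Proof.** Let $v$ be an inner node of indegree at least $3$. Let $[\beta,\gamma]$ and $[\beta',\gamma']$ be the smallest intervals containing its head values and its tail values respectively. By (L2) these intervals meet, so $\beta'\in[\beta,\gamma]$ or $\beta\in[\beta',\gamma']$.

In the first case, move two heads with values $\beta,\gamma$ and one tail with value $\beta'$ to a new node $v'$. Add an arc from $v'$ to $v$ of weight $0$, with value $\beta+\gamma-\beta'\in[\beta,\gamma]$ at both ends. The second case is symmetric, with two tails, one head and a new arc from $v$ to $v'$. In both cases we obtain a loading, $v'$ has indegree $2$, and the indegree of $v$ drops by one. Repeat as long as necessary. $\square$

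The next lemma takes care of the requirement that exactly $k$ vehicles be used, none of them idle.

**Lemma 2.3.** *Let $x$ be admissible. Suppose that $G_x$ has $h$ arc-disjoint closed trails through $v_0$, and that each client is assigned to one of them that visits it, so that all loads are at most $L$. If $h\le k$ or $L\ge 2kC/(k+1)$, then $x$ is a $k$-tour for capacity $L$.*

**Proof.** Discard the trails without clients and let $h$ count the others. While $h>k$, concatenate the two trails of smallest load. The new load is at most $2d(N)/h\le2kC/(k+1)\le L$.

Now suppose $h<k$. We show how to increase $h$ by one without increasing the largest load. Read each trail from $v_0$, and mark one visit to each of its clients. Its *core* is the part from the first mark to the last. The core of a trail with one client is a single node.

Let $G'$ be $G_x$ without the arcs of the cores. The parts of the trails that precede the cores form a $0,1$ flow in $G'$, which sends one unit from $v_0$ to the first node of each core. Let $Z$ be the set of nodes reachable from $v_0$ in the residual digraph of this flow, all arcs of $G'$ having capacity $1$. Put $S=V\setminus Z$.

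Assume that every core with at least two clients lies within $S$. Then each of the $n-|S|$ clients in $Z$ is the only client of its trail, and no core arc crosses the cut. The flow uses all arcs entering $S$ and no arc leaving $S$. Hence
$$x(\delta^-(S))=h-(n-|S|)<k-n+|S|,$$
contrary to (4).

So some core with at least two clients visits a node of $Z$. Cut it there into two cores, and divide its clients so that each new core visits its own clients and has at least one. One augmentation of the flow gives arc-disjoint paths in $G'$ from $v_0$ to the first nodes of the $h+1$ cores. Delete these paths and the cores from $G_x$. At every client, the outdegree now exceeds the indegree by the number of cores that end there. The remaining arcs therefore contain arc-disjoint paths from the last nodes of the cores to $v_0$. This gives $h+1$ closed trails as required.

We may thus assume $h=k$. The unused arcs of $G_x$ decompose into closed trails. Each can be inserted into one of the $k$ routes, since these visit all nodes. $\square$

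## 3. Route decompositions

A *tie* of a loading is a head and a tail, at the same inner node, that have equal values. At a tie, one vehicle can drive from the first arc onto the second without exchanging goods. We will build the routes by joining arcs at ties, growing each route from both of its ends.

The *reserve* $g_a$ of a departure $a$ is the value of its head. The reserve of a return is $C$ minus the value of its tail. Thus $0\le g_a\le C$ for every arm.

**Lemma 3.1.** *Let $D$ be a network with at least one arc, whose inner nodes have indegree $1$ or $2$, and let $f$ be a loading. Then $D$ has a loading $f'$ with a tie such that one of the following holds.*

(i) *All reserves are the same in $f'$ as in $f$.*

(ii) *There are two arms $a,b$ with $w_a\ge w_b$ and a number $\lambda\ge0$ such that $g_a$ decreases by $\lambda$, $g_b$ increases by $\lambda$, and the other reserves are unchanged.*

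**Proof.** Assume that $f$ has no tie. By (L2), every inner node then has two heads and two tails. The two pairs of values have the same sum and no common member, so one pair lies strictly between the members of the other. Call the two ends in the former pair *middle* ends.

Call a head *critical* if its value is below those of both tails at its node. Call a tail *critical* if its value is above those of both heads. Each inner node has exactly one critical end, two middle ends, and one end that is neither. In any loading without ties,

$$\text{heads of value }0\text{ and tails of value }C\text{ are critical, and middle ends have values in }(0,C).\tag{6}$$

In this proof, a *cycle* is a simple cycle of the underlying undirected multigraph, together with a direction of traversal. It may be a loop or consist of two arcs. A cycle is *free* if it leaves each of its inner nodes through a noncritical end and each of its arms, if it has any, has a middle end.

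To *push* $\lambda$ along a cycle is to add $\lambda$ to the values on the arcs traversed forward and subtract $\lambda$ from the values on the arcs traversed backward. This preserves (L1) and (L2).

**Claim 1.** *Pushing a suitable $\lambda\ge0$ along a free cycle gives a loading with a tie.*

*Proof.* Let $\lambda^*$ be the largest amount that keeps all values in $[0,C]$, and suppose that no tie occurs for $0\le\lambda\le\lambda^*$. By continuity, no comparison between a head and a tail at a common node changes. So the critical and middle ends stay the same. At $\lambda^*$, some arc of the cycle has a value equal to the bound toward which it is moving.

This arc is not an arm, by (6). Suppose it is an inner arc traversed forward. Its tail value is at least its head value, so its tail has value $C$ and is critical. But the cycle leaves a node through this tail, a contradiction. If the arc is traversed backward, then its head has value $0$ and is critical, and the cycle leaves a node through this head. This is again a contradiction.

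**Claim 2.** *There is a free cycle avoiding $v_0$, or a cycle through $v_0$ that is free in both directions.*

*Proof.* Define an auxiliary digraph on the inner nodes. For each noncritical end of an inner arc $e$, draw a link labeled $e$ from the node of that end to the node of the other end. Let $Q$ be the node set of a strong component that no link leaves. Let $F$ be the set of inner arcs having a noncritical end in $Q$. Both ends of every arc of $F$ lie in $Q$, and $(Q,F)$ is connected as an undirected graph.

Suppose that some $e\in F$ has a critical end. Then $e$ labels exactly one link, say from $u$ to $v$. Take a simple path of links from $v$ to $u$, empty if $u=v$. Its labels are distinct and different from $e$. Together with $e$, they form a free cycle avoiding $v_0$.

We may therefore assume that both ends of every arc of $F$ are noncritical. Any cycle in $(Q,F)$ is then free, so we may also assume that $(Q,F)$ is a tree. Of the $3|Q|$ noncritical ends in $Q$, exactly $2|Q|-2$ belong to $F$. The other $|Q|+2$ belong to arms. Only $|Q|$ of the noncritical ends in $Q$ are not middle ends. Hence two different arms have middle ends in $Q$. These two arms and the undirected path joining them in the tree form a cycle through $v_0$ that is free in both directions. This proves Claim 2.

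If there is a free cycle avoiding $v_0$, Claim 1 gives (i). Otherwise, name the arms of the cycle of Claim 2 so that $w_a\ge w_b$, and traverse it so that it leaves $v_0$ by $b$ and comes back by $a$. If $b$ is a departure, pushing raises its value. If $b$ is a return, pushing lowers its value. In both cases $g_b$ increases by $\lambda$. In the same way $g_a$ decreases by $\lambda$, and Claim 1 gives (ii). $\square$

**Theorem 3.2.** *Let $D$ be a network with a loading, whose arms have weight $0$, and let $K$ be the outdegree of $v_0$. Then $D$ has arc-disjoint closed trails $T_1,\dots,T_K$ through $v_0$ that contain all arcs of positive weight and have the following property. Each $T_i$ can be cut at a node into two parts, of weights $y_i$ and $z_i$, so that*

$$\sum_{i=1}^K\big[(y_i-t)^++(z_i-t)^+\big]\ \le\ C\,\big|\{i:\max\{y_i,z_i\}>t\}\big|\quad\text{for all }t\ge0.\tag{7}$$

**Proof.** By Lemma 2.2 we may assume that all inner nodes have indegree at most $2$. Isolated inner nodes are deleted whenever they occur. As long as an arc remains, apply Lemma 3.1 and choose a tie, say between the head of $e$ and the tail of $e'$. Then proceed according to the following cases.

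(a) *$e$ and $e'$ are distinct inner arcs.* Replace them by one arc of weight $w_e+w_{e'}$, which keeps the tail of $e$ and the head of $e'$ with their values.

(b) *$e=e'$.* This arc is a loop, and its weight is $0$ by (L1). Delete it.

(c) *Exactly one of $e,e'$ is an arm.* Join the two arcs as in (a), and regard the result as the same arm, extended. Its weight increases by the weight of the inner arc. By (L1), its reserve decreases by the same amount.

(d) *$e$ is a departure and $e'$ is a return.* Together they form a closed trail through $v_0$. Record it and remove both arms. Their weights and reserves are frozen from now on. Because of the tie, these two reserves add up to $C$.

Each step leaves a network with a loading and with fewer arcs. The current arcs represent arc-disjoint trails of $D$, and only trails of weight $0$ are deleted in (b). At the end we therefore have $K$ recorded trails containing all arcs of positive weight. Let $y_i$ and $z_i$ be the final weights of the two arms of $T_i$.

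We claim that throughout the procedure

$$\sum_{a:\,w_a>t}(w_a+g_a-t-C)\le0\quad\text{for all }t\ge0,\tag{8}$$

where $a$ ranges over all $2K$ arms, including the removed ones. Initially the sum is empty. A change as in Lemma 3.1(ii) does not increase it, because $w_b>t$ implies $w_a>t$. Steps (a), (b) and (d) do not affect it.

Step (c) preserves $w_a+g_a$ for the extended arm $a$. So it changes the sum only if $w_a\le t$ before the step and $w_a>t$ after it. The new term is then nonpositive, since before the step $w_a\le t$ and $g_a\le C$. This proves (8).

At the end, (8) says that the left-hand side of (7) is at most $\sum_{a:\,w_a>t}(C-g_a)$. The two numbers $C-g_a$ belonging to one trail are nonnegative and add up to $C$. Hence each trail with $\max\{y_i,z_i\}>t$ contributes at most $C$ to this sum, and the other trails contribute nothing. $\square$

## 4. Capacity bounds

Let $x$ be admissible. By Lemma 2.1 we can apply Theorem 3.2 to $D_x$. Assign each client to the trail that contains its loop, and then delete the loops. This gives arc-disjoint closed trails of $G_x$ with loads $y_i+z_i$.

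Let $W(t)$ be the left-hand side of (7). Let $M(t)$ be the number of indices $i$ with $\max\{y_i,z_i\}>t$, and let $m(t)$ count those of the $2K$ numbers $y_i,z_i$ that exceed $t$. The function $W$ is continuous and piecewise linear, with right derivative $-m(t)$. Moreover,

$$W(0)=d(N)\le kC,\qquad m(t)\ge M(t)\ge\lceil W(t)/C\rceil.\tag{9}$$

**Theorem 4.1.** *Every admissible vector is a $k$-tour for capacity $(2H_{k+1}-2)C$.*

**Proof.** Fix a trail and let $y\le z$ be the weights of its two parts. For $0\le t<z$, let $\nu(t)\in\{1,2\}$ be the number of these two weights that exceed $t$. Then $m(t)\ge M(t)-1+\nu(t)$ and $M(t)\ge1$, so

$$\frac{\nu(t)}{m(t)}\le\frac{\nu(t)}{M(t)-1+\nu(t)}\le\frac{2}{M(t)+1}\le\frac{2}{\lceil W(t)/C\rceil+1}.$$

Substituting $s=W(t)$, we obtain

$$y+z=\int_0^{z}\nu(t)\,dt\le\int_0^{z}\frac{2m(t)\,dt}{\lceil W(t)/C\rceil+1}\le\int_0^{kC}\frac{2\,ds}{\lceil s/C\rceil+1}=C\sum_{j=1}^k\frac2{j+1}.$$

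The last expression equals $(2H_{k+1}-2)C$ and is at least $2kC/(k+1)$. Lemma 2.3 completes the proof. $\square$

The proof is constructive. It needs one maximum flow computation and a number of further operations that is polynomial in $x(A)$. For integral data we have a second bound, which is better when $k$ is large compared with $C$.

**Theorem 4.2.** *Let the demands and $C\ge2$ be integers, and put $\rho=C/(C-1)$. Every admissible vector is a $k$-tour for capacity $2\log_\rho(k+1)$.*

**Proof.** All $y_i$ and $z_i$ are integers, so $W(t+1)=W(t)-m(t)$ for integers $t\ge0$. By (9), $W(t)\ge\rho W(t+1)$.

Fix a trail with parts of weights $y\le z$. For integers $0\le t<y$ we have $m(t)\ge M(t)+1$, which gives $W(t)+C\ge\rho\,(W(t+1)+C)$. Therefore

$$k+1\ge\rho^{y}\,\big(1+W(y)/C\big).$$

Put $u=z-y$, and note that $\rho^C\le4$. If $u\le C$, then $W(y)\ge u$ and
$$1+W(y)/C\ge1+u/C\ge2^{u/C}\ge\rho^{u/2}.$$
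If $u>C$, then $W(y)\ge\rho^{u-C}W(z-C)\ge C\rho^{u-C}$ and
$$1+W(y)/C\ge1+\rho^{u-C}\ge2\rho^{(u-C)/2}\ge\rho^{u/2}.$$
In both cases $k+1\ge\rho^{(y+z)/2}$, that is, $y+z\le2\log_\rho(k+1)$. Finally, $2\log_\rho(k+1)\ge C\log_2(k+1)\ge2kC/(k+1)$, so Lemma 2.3 applies. $\square$

## 5. Two examples

In both examples all demands equal $1$, $C$ is an integer and $n=kC$. Hence $R(S)=\lceil|S|/C\rceil$. To show that a solution of (1) and (2) is admissible, it is therefore enough to give a flow from $v_0$ that delivers one unit to every client and sends at most $Cx_e$ on each arc $e$.

The first example depends on two sequences of integers $1=p_1<\dots<p_s$ and $1=q_1<\dots<q_r$ with $p_s+q_r=k+1$. Take clients $u_1,\dots,u_{s-1}$ and $u'_1,\dots,u'_{r-1}$, called *hubs*, and put $u_s=u'_r=v_0$. Add the following paths and arcs. All interior nodes of the paths are new clients, and $x$ traverses each path once.

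- There is one *central path* from $u_1$ to $u'_1$, with $C$ interior nodes.
- For $2\le j\le s$, there are $p_j$ paths from $u_j$ to $u_{j-1}$. They have $(p_j-p_{j-1})C-1$ interior nodes in all, shared as evenly as possible. There is also an arc $e$ from $u_{j-1}$ to $v_0$ with $x_e=p_j-p_{j-1}$.
- For $2\le j\le r$, there are $q_j$ paths from $u'_{j-1}$ to $u'_j$. They have $(q_j-q_{j-1})C-1$ interior nodes in all, shared as evenly as possible. There is also an arc $e$ from $v_0$ to $u'_{j-1}$ with $x_e=q_j-q_{j-1}$.

**Lemma 5.1.** *The vector $x$ is admissible. If it is a $k$-tour for capacity $L$, then*

$$L\ge C+\sum_{j=2}^s\Big\lfloor\frac{(p_j-p_{j-1})C-1}{p_j}\Big\rfloor+\sum_{j=2}^r\Big\lfloor\frac{(q_j-q_{j-1})C-1}{q_j}\Big\rfloor.\tag{10}$$

**Proof.** Conditions (1) and (2) hold, and $n=(p_s+q_r-1)C=kC$. No path has more than $C$ interior nodes.

Send $C$ units into each path from $u_j$ to $u_{j-1}$. After the interior nodes are served, $p_{j-1}C+1$ units reach $u_{j-1}$. This serves the hub and supplies $C$ units to each of the $p_{j-1}$ paths that leave it. In particular, the central path is served. Next, send $(q_j-q_{j-1})C$ units directly from $v_0$ to $u'_{j-1}$. This serves that hub and the interior nodes of the paths leaving it. So $x$ is admissible.

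An interior node has indegree $1$ in $G_x$, so it must be served by the unique route that visits it. Consider the route containing the central path. The hub $u_{j-1}$ can be entered only along a path from $u_j$, and the hub $u'_{j-1}$ can be left only along a path to $u'_j$. This route thus contains a path from every group, and (10) follows. $\square$

**Theorem 5.2.** (a) *The bounds* (5) *hold for every $k\ge1$, and they differ by less than $2\ln2-1$.*

(b) *Let $C\ge2$ and $k\ge2C$ be integers, and put $\rho=C/(C-1)$. Some instance with unit demands has an admissible vector that is not a $k$-tour for any capacity below $2\log_\rho(k/(2C))$.*

**Proof.** (a) The upper bound is Theorem 4.1. For the lower bound, take $s=\lfloor(k+1)/2\rfloor$, $r=\lceil(k+1)/2\rceil$, $p_j=j$ and $q_j=j$. Let $C-1$ be a positive multiple of $k!$. Then (10) gives
$$L\ge C+(C-1)(H_s+H_r-2).$$
Letting $C$ grow, we get $\alpha_k\ge H_s+H_r-1$. For both parities of $k$,
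$$(2H_{k+1}-2)-(H_s+H_r-1)=2(H_{2r}-H_r)-1<2\ln2-1.$$

(b) Let $r=s$ be the largest integer with $C\rho^{s-1}\le k/2$, and define $p_j=q_j=\lfloor\rho p_{j-1}\rfloor+1$. Since $p_j+C-1\le\rho\,(p_{j-1}+C-1)$, we have $p_s\le C\rho^{s-1}\le k/2$. Construct the example for $2p_s-1$ vehicles. For each of the remaining vehicles, add a directed cycle through $v_0$ and $C$ new clients, traversed once. The proof of Lemma 5.1 still applies.

Since $(C-1)p_j>Cp_{j-1}$, every term of the two sums in (10) is at least $1$. Hence $L\ge C+2(s-1)\ge2s>2\log_\rho(k/(2C))$. $\square$

Theorems 4.2 and 5.2(b) show that, for integral demands and a fixed integer $C\ge2$, the capacity needed in the worst case is $2\log_\rho k+O_C(1)$.

In the first example, every directed cycle passes through the depot. The second example uses a cycle that avoids it, and closes the gap for two vehicles.

**Theorem 5.3.** $\alpha_2=5/3$.

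**Proof.** Theorem 4.1 gives $\alpha_2\le5/3$. For the converse, let $C=3\ell+2$ with $\ell\ge1$ an integer, and take two hubs $u$ and $v$. Add a central path from $u$ to $v$ with $C$ interior nodes. Add three *short* paths, from $v_0$ to $u$, from $v$ to $u$ and from $v$ to $v_0$, each with $\ell$ interior nodes. Finally add the arcs $(v_0,v)$ and $(u,v_0)$. Let $x_e=1$ for all arcs. Then (1) and (2) hold, and $n=2C$.

Send $C$ units on the arc $(v_0,v)$. The hub $v$ keeps one unit, sends $\ell$ units into the path to $v_0$, and sends $2\ell+1$ units into the path to $u$. Send $C$ more units into the path from $v_0$ to $u$. Then $u$ receives $(\ell+1)+(C-\ell)=C+1$ units, which serve $u$ and the central path. So $x$ is admissible.

Read the route containing the central path from the depot. It traverses a short path immediately before the central path and a short path immediately after it. These are different, because each arc is traversed only once. Its load is therefore at least $C+2\ell=(5C-4)/3$. Let $\ell$ grow. $\square$

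The lower bounds remain valid if demands may be split, since the clients counted in them are visited only once.

They also hold for the convex hull of the $k$-tours. In Theorems 5.2 and 5.3 every path has an interior node, so every $k$-tour uses each arc of each path at least once. If $x$ is a convex combination of $k$-tours, each of them therefore agrees with $x$ on the paths. By (2) at the hubs, each of them equals $x$. Thus $\alpha_k$ is also the least factor for which the convex hull of the admissible vectors is always contained in the convex hull of the $k$-tours for capacity $\alpha_kC$.

## 6. Undirected graphs

We return to the setting of [7], where $G$ is undirected and the routes are undirected closed walks. Here $\delta(S)$ is the set of edges with exactly one end in $S$.

**Corollary 6.1.** *Let $x\ge0$ be an integral vector such that $x(\delta(v))$ is even for all $v\in V$ and $x(\delta(S))\ge2R(S)$ for all $S\subseteq N$. Then $x$ is a $k$-tour for capacity $(2H_{k+1}-2)C$. If the demands and $C\ge2$ are integers, the bound of Theorem 4.2 holds as well.*

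**Proof.** Orient the multigraph defined by $x$ so that every node has equal indegree and outdegree. Exactly half of the edges of each cut $\delta(S)$ then enter $S$. The resulting vector is admissible, and Theorems 4.1 and 4.2 apply. $\square$

The factor cannot be reduced below $H_k$. Take unit demands and let $C-1$ be a positive multiple of $2\cdot k!$. Take hubs $u_1,\dots,u_k$ and put $u_{k+1}=v_0$. Join $u_j$ to $u_{j+1}$ by $2j$ paths with $(C-1)/(2j)$ interior nodes each, and let $x_e=1$ on all edges. Then $n=kC$. Sending $C/2$ units from $u_{j+1}$ into each of these paths serves all clients, so $x$ satisfies the hypothesis of Corollary 6.1. The route through $u_1$ contains two paths of every group, and its load is at least $(C-1)H_k$.

The directed and undirected problems can nevertheless behave very differently. Suppose that all demands are $1$ and $C=2$. In a digraph, the capacity needed in the worst case is $2\log_2k+O(1)$. In an undirected graph, no extra capacity is needed. Indeed, $x(\delta(S))\ge|S|$ for all $S\subseteq N$, so by Menger's theorem there are edge-disjoint paths from all clients to the depot. After their removal, every client has odd degree. The remaining edges therefore contain edge-disjoint paths that join the clients in pairs, one client being joined to the depot if $n$ is odd. This gives $\lceil n/2\rceil\le k$ closed trails with at most two clients each. Orient them, extend this to an Eulerian orientation, and apply Lemma 2.3.

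Two questions remain open. The first is the exact value of $\alpha_k$ for $k\ge3$, within the interval (5). The second is the coefficient of $\ln k$ for undirected graphs, which the bounds above place between $1$ and $2$.

## References

[1] C. Archetti, N. Bianchessi and M.G. Speranza, "Branch-and-cut algorithms for the split delivery vehicle routing problem," *European Journal of Operational Research* 238 (2014) 685–698.

[2] J.M. Belenguer and E. Benavent, "A cutting plane algorithm for the capacitated arc routing problem," *Computers and Operations Research* 30 (2003) 705–728.

[3] J.M. Belenguer, M.C. Martinez and E. Mota, "A lower bound for the split delivery vehicle routing problem," *Operations Research* 48 (2000) 801–810.

[4] C. Bode and S. Irnich, "Cut-first branch-and-price-second for the capacitated arc-routing problem," *Operations Research* 60 (2012) 1167–1182.

[5] J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *Journal of the ACM* 54(4) (2007).

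[6] G. Cornuéjols, J. Fonlupt and D. Naddef, "The traveling salesman problem on a graph and some related integer polyhedra," *Mathematical Programming* 33 (1985) 1–27.

[7] G. Cornuéjols and F. Harche, "Polyhedral study of the capacitated vehicle routing problem," *Mathematical Programming* 60 (1993) 21–52.

[8] Y. Dinitz, N. Garg and M.X. Goemans, "On the single-source unsplittable flow problem," *Combinatorica* 19 (1999) 17–41.

[9] B. Fleischmann, "Linear programming approaches to traveling salesman and vehicle scheduling problems," presented at the XIth International Symposium on Mathematical Programming (Bonn, 1982), as reported in [7].

[10] L. Lovász, "On some connectivity properties of Eulerian graphs," *Acta Mathematica Academiae Scientiarum Hungaricae* 28 (1976) 129–138.
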